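# A short proof of superefficiency for the Einmahl–Van den Akker estimator of the marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Einmahl and Van den Akker constructed a copula for which continuous marginals can be estimated from a random sample at rate $\log n/n$. They proved that the sup-norm error of their estimator, divided by this rate, almost surely has all its limit points in $[1/2,4]$. We give a short proof for the same copula and estimator. It uses a comparison of binary digits and the Borel–Cantelli lemma, requires no limit theorem for spacings, and raises the lower constant from $1/2$ to $1$.

KEYWORDS: copula, estimation of marginals, superefficiency, coupon collector

JEL CODES: C13, C14

## 1. Introduction

Consider independent observations from a bivariate distribution whose marginals are unknown. If something is known about the copula, each coordinate may carry information on the distribution of the other. Klaassen and Wellner (1997) pointed this out, and Chen, Fan, and Tsyrennikov (2006) and Segers, Van den Akker, and Werker (2008) developed estimators that use this information. For the smooth copulas in those papers the gain is in the asymptotic variance, and the rate remains $n^{-1/2}$. Einmahl and Van den Akker (2010, 2011) found a singular copula for which the rate improves to $\log n/n$. Their proof, which we cite from the 2010 version, is the only one we know. It describes the copula by recursively indexed squares and identifies the estimated dyadic quantiles down to a random depth. It then analyzes one further level separately, interpolates, and applies the strong law for the maximal uniform spacing (Slud, 1978).

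This paper gives a simpler proof. We keep two ideas of Einmahl and Van den Akker: the passage to uniform marginals, and the inductive identification of coarse dyadic quantiles through the alternating orientation of the copula. The simplifications are as follows. In Section 2 one sign rule for pairs of points replaces the squares and covers odd and even levels together. In Section 3 the induction starts from the trivial level zero and yields two one-sided bounds, from which the error bound follows by rounding. The depth is deterministic, so elementary coupon collector estimates replace the theorem on spacings. The same argument improves the lower constant.

## 2. The copula

Let $U$ be uniform on $(0,1)$, and obtain $V$ from $U$ by flipping the binary digits in the even positions. The digits of $V$ are again independent fair bits, so $V$ is uniform too. The copula $C$ of Einmahl and Van den Akker is the distribution function of $(U,V)$.

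Write $D_k=\{p2^{-k}: p=0,\dots,2^k\}$ for $k\ge0$. For $k\ge1$, say that the points of $D_k\setminus D_{k-1}$ have *level* $k$. Let $u,u',v,v'\in(0,1)$ be non-dyadic numbers, where $v$ and $v'$ arise from $u$ and $u'$ by the flip. If $t$ has level $k$, then

$$t-2^{-k}<u<t<u'<t+2^{-k}\quad\Longrightarrow\quad(-1)^k(v-v')>0. \tag{1}$$

Indeed, $u$ and $u'$ first differ in digit $k$, where they have $0$ and $1$, respectively. So $v$ and $v'$ also first differ in digit $k$, and their order is reversed exactly when $k$ is even. This sign rule is all that the proof needs to know about $C$.

## 3. The estimator and its rate of convergence

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with copula $C$ and continuous marginal distribution functions $F$ and $G$. We recall the estimator of $F$ that Einmahl and Van den Akker compute from the first $n$ pairs. Since $C$ is symmetric, $G$ can be treated by exchanging the coordinates.

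Let $Q_n(0)$ and $Q_n(1)$ be the smallest and the largest of $X_1,\dots,X_n$. Suppose $Q_n$ has been defined on $D_{k-1}$. For $t$ of level $k$, put $a=Q_n(t-2^{-k})$ and $b=Q_n(t+2^{-k})$. Call $x\in\{X_1,\dots,X_n\}\cap(a,b)$ a *cut* if

$$(-1)^k(Y_i-Y_j)>0\quad\text{for all } i,j\le n \text{ with } a<X_i\le x<X_j\le b. \tag{2}$$

Then $Q_n(t)$ is the largest cut, or $a$ if there is no cut. This is the original recursion, with its odd and even cases written as one formula.

As $a\le Q_n(t)\le b$, the function $Q_n$ is nondecreasing. It is extended to $[0,1]$ by $Q_n(u)=\sup\{Q_n(t): t\le u,\ t \text{ dyadic}\}$. The estimator is the corresponding distribution function,

$$\hat F_n(x)=\lambda\{u\in(0,1):Q_n(u)\le x\},$$

where $\lambda$ is Lebesgue measure.

**Theorem 3.1** *For i.i.d. observations with copula $C$ and arbitrary continuous marginals $F$ and $G$,*

$$1\le\liminf_{n\to\infty}\frac{n}{\log n}\|\hat F_n-F\|_\infty\le\limsup_{n\to\infty}\frac{n}{\log n}\|\hat F_n-F\|_\infty\le4\quad\text{a.s.}$$

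With $1/2$ in place of $1$, this is Theorem 3.1 of Einmahl and Van den Akker (2010). The next two remarks recover their accompanying bounds and are not used in the proof.

**Remark 1** *Let $\Delta_n$ be the largest of the $n+1$ spacings into which $F(X_1),\dots,F(X_n)$ divide $[0,1]$. Inequality (3) below gives the finite-sample bound $\|\hat F_n-F\|_\infty\le4\Delta_n$ a.s.: this is trivial if $\Delta_n\ge1/2$, and otherwise we choose $K$ with $\Delta_n<2^{-K}\le2\Delta_n$.*

**Remark 2** *For each $c>1$, the proof shows that a.s., for all large $n$, some subinterval of $(0,1)$ of length $g=\log n/(cn)$ contains none of $F(X_1),\dots,F(X_n)$. A distribution function with all its mass on $X_1,\dots,X_n$ stays constant while $F$ runs through this interval, so its error is at least $g/2$. No estimator of that kind can therefore converge at a faster rate than $\log n/n$.*

PROOF OF THEOREM 3.1: The pairs $(U_i,V_i)=(F(X_i),G(Y_i))$ are i.i.d. with distribution function $C$. After discarding a null set, neither coordinate has ties or dyadic values, and each $V_i$ is the flip of $U_i$. The recursion involves only comparisons, so $q_n=F\circ Q_n$ satisfies it with $(U_i,V_i)$ in place of $(X_i,Y_i)$. From here on, *observations* are the points $U_1,\dots,U_n$, and an interval is *occupied* if it contains one of them. Let $L(t)$ be the largest observation below $t$, when there is one, and let $L(0)$ be the smallest observation.

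For $K\ge1$, say that the sample *fills level $K$* if all $2^K$ open intervals between consecutive points of $D_K$ are occupied. We will show that every such sample satisfies

$$\max_{t\in D_{K-1}}\,(t-L(t))\ \le\ \|\hat F_n-F\|_\infty\ \le\ 2\cdot2^{-K}. \tag{3}$$

*The theorem follows from (3).* Fix $c>1$. For large $n$, define the integer $K_n\ge1$ by

$$c\,\frac{\log n}{n}\le2^{-K_n}<2c\,\frac{\log n}{n}.$$

Let $E_n$ be the event that $U_1,\dots,U_n$ do not fill level $K_n$. The usual coupon collector bound and $2^{K_n}\le n$ give

$$\mathbb P(E_n)\le2^{K_n}(1-2^{-K_n})^n\le2^{K_n}n^{-c}\le2^{-(c-1)K_n}.$$

For each $K$, the finitely many events $E_n$ with $K_n=K$ decrease with $n$, so their union has probability at most $2^{-(c-1)K}$. This is summable in $K$. By the Borel–Cantelli lemma, a.s. the sample fills level $K_n$ for all large $n$, and (3) bounds the limit superior by $4c$.

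Next put $g=\log n/(cn)$, and consider the $M=2^{K_n-1}$ disjoint intervals $(t-g,t)$ with $t\in D_{K_n-1}\setminus\{0\}$. Conditioning one of them to be empty amounts to redrawing its observations uniformly from its complement, which cannot empty any of the others. Conditioning it to be occupied therefore cannot increase the probability that a given collection of the others are all occupied. (This is a familiar case of negative dependence; see Dubhashi and Ranjan, 1998.) Taking the intervals one at a time, we obtain

$$\mathbb P(\text{all $M$ intervals are occupied})\le\bigl(1-(1-g)^n\bigr)^M\le e^{-M(1-g)^n}=\exp\bigl(-n^{1-1/c+o(1)}\bigr).$$

This is summable in $n$. So a.s., for all large $n$, one of the intervals is empty, and its right endpoint satisfies $t-L(t)\ge g$. By (3) the limit inferior is at least $1/c$. Letting $c\downarrow1$ along a sequence gives the theorem.

*Proof of (3).* Suppose the sample fills level $K$. We claim that

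$$q_n\ge L\ \text{ on } D_K,\qquad q_n=L\ \text{ on } D_{K-1}. \tag{4}$$

To see that this suffices, put $\delta=2^{-K}$. Round $u\in(0,1)$ down to $s\in D_K$ and up to $t\in D_{K-1}$. Then

$$u-2\delta<s-\delta<L(s)\le q_n(s)\le q_n(u)\le q_n(t)=L(t)<t<u+2\delta.$$

Hence $Q_n(u)<x$ if $u\le F(x)-2\delta$, and $Q_n(u)>x$ if $u\ge F(x)+2\delta$. This gives the upper bound in (3). For the lower bound, take $x=Q_n(t)$ with $t\in D_{K-1}$. Then $\hat F_n(x)\ge t$, whereas $F(x)=L(t)$.

*Proof of (4).* By definition, $q_n=L$ on $D_0=\{0,1\}$. Let $1\le k\le K$ and assume $q_n=L$ on $D_{k-1}$. Take $t$ of level $k$ and put $h=2^{-k}$, so that the recursion uses $a=L(t-h)$ and $b=L(t+h)$. Since $(t,t+h)$ is occupied, we have $a\le L(t)<t<b$. By the definition of $L$,

$$a<U_i\le L(t)<U_j\le b\quad\Longrightarrow\quad t-h<U_i<t<U_j<t+h.$$

So, by (1), $L(t)$ is a cut unless it equals $a$. Either way, $q_n(t)\ge L(t)$.

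If $k<K$, both halves of $(t,t+h)$ are occupied. Its first observation $U_i$ and its last observation $U_j=b$ then lie on opposite sides of $t+h/2$, a point of level $k+1$. Thus (1) gives $(-1)^k(V_i-V_j)<0$. Every observation $x\in(L(t),b)$ satisfies $a<U_i\le x<U_j\le b$, so this single pair violates (2) for all such $x$. Hence $q_n(t)=L(t)$, and (4) follows by induction on $k$. □
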